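# One Trajectory Can Force an $n$-Dimensional Cover: The Data Cost of Recursive Feasibility in Lookup MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellano, Pan and Mallada replace online MPC by a lookup over trajectories computed with the state constraints tightened by $\varepsilon$. They obtain recursive feasibility from a cover of the $n$-dimensional state space, which takes order $\varepsilon^{-n}$ points. We show that feasibility alone can require this order, wherever the data are placed. Fix the Euclidean norm and the policy's weight. Suppose one stored state lies near a regular point where a constraint binds and the cost-to-go increases toward that constraint. Then a recursively feasible dataset must be an $O(\varepsilon)$-cover of a ball of fixed radius. On a single-input linear-quadratic problem, two trajectories are recursively feasible, yet keeping a particular third one requires $\Omega(\varepsilon^{-n})$ more.

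The obstruction depends on the norm. Consider linear systems with invertible state matrix $A$, box constraints that bind only transiently, and Lipschitz optimal feedback. If solves may start slightly outside the constraint set, the same policy with the norm $\|Ax\|_1$ absorbs each new trajectory using $\varepsilon^{-k}\operatorname{polylog}(1/\varepsilon)$ solves. Here $k$ bounds the number of constraints that are nearly active at once.

## 1. Introduction

Model Predictive Control (MPC) is valued because it respects hard constraints (Mayne et al., 2000). Its price is an optimization problem at every step. A method that moves this work offline must say how much data it needs to keep the state feasible.

For constrained linear-quadratic problems the optimal law can be stored exactly (Bemporad et al., 2002). Approximate laws can be built from finitely many exact solutions (Canale et al., 2009), and tightened constraints can absorb the approximation error (Hertneck et al., 2018). Castellano, Pan and Mallada (2025), henceforth CPM, combine tightening with the nonparametric policy of Castellano, Rezaei, Markowitz and Mallada (2025). Their controller selects a stored state by adding its cost-to-go to $\lambda$ times its distance from the query, so new solutions can be inserted without retraining. Their guarantees use covers of order $\varepsilon^{-n}$ for feasibility and $\beta^{-n}$ for relative gap $\beta$.

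Later work also relies on covers. Pan, Castellano and Mallada (2026) treat finite-horizon demonstrations on an invariant state space and leave the sharpening of their bound open. Wu and Drgoňa (2026) certify a learned policy with a cover by feasibility balls. These conditions are only sufficient, and they look wasteful: to first order, an active constraint depends on just one linear function of the state.

Whether they are wasteful turns out to depend on the norm. Our contributions are these.

1. For fixed $\lambda$, we give a first-order condition under which **one stored state forces $\Omega(\varepsilon^{-n})$ others**. No performance requirement is involved. If trajectories do not revisit the region, independent sampling pays a further logarithm, even with pruning.
2. For a class of linear problems, an $\ell_1$ norm aligned with the constraints **lowers the exponent from $n$ to $k$**, the number of nearly active constraints. For $k=1$ no norm has a smaller exponent. With discounting and smooth costs, the exponent for a prescribed gap drops to $(n+k)/2$.
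3. On one single-input problem, CPM's exponent $n$ for a prescribed gap is optimal in the $\ell_2$ and $\ell_\infty$ norms at fixed $\lambda$. In the $\ell_1$ norm, $O(1/\beta)$ solves suffice for it.
4. On a second problem, with the Euclidean norm and whole trajectories stored, feasibility takes $\Omega(\varepsilon^{-(n-1)})$ solves uniformly in $\lambda\ge2$. This also holds for CPM's implementation with a nearest-neighbor shortlist of fixed size.

**Section 2** fixes the setting. **Section 3** gives the general lower bound, **Section 4** the construction, and **Section 5** the two examples. The longer proofs are in Appendix A.

## 2. Preliminaries

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact. Fix a norm $\|\cdot\|$ with closed balls $\mathbb B(x,r)$, and put $\mathbb X_{-\varepsilon}=\{x:\mathbb B(x,\varepsilon)\subseteq\mathbb X\}$. For $c\ge0$ and $\gamma\in(0,1]$, the conservative problem is

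$$
J_\varepsilon(x_0)=\min\Big\{\sum_{t\ge0}\gamma^tc(x_t,u_t):\ x_{t+1}=f(x_t,u_t)\in\mathbb X_{-\varepsilon},\ u_t\in\mathbb U\Big\}.\tag{1}
$$

The original problem is $\varepsilon=0$. Since (1) does not constrain $x_0$, we let solves start in a compact set $\mathbb X^+\supseteq\mathbb X$. CPM use $\mathbb X^+=\mathbb X$, as do our examples. Section 3 holds for any $\mathbb X^+$.

**Assumption 1 (Regularity).** The map $f$ is $L_f$-Lipschitz in $x$. For $0\le\varepsilon\le\varepsilon_0$, problem (1) has a stationary optimal policy $\pi^\star_\varepsilon$ on $\mathbb X^+$, and $J_\varepsilon$ is $L_J$-Lipschitz there.

This assumption is in force throughout. Write $F_\varepsilon(x)=f(x,\pi_\varepsilon^\star(x))$. A *dataset* is a finite nonempty set $\mathcal D\subset\mathbb X^+$, each state stored with its optimal input and cost-to-go.

**Definition 1 (The CPM policy).** For $\lambda>L_J$,

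$$
\pi_{\mathcal D}(x)=\pi^\star_\varepsilon(\iota(x)),\qquad \iota(x)\in\arg\min_{y\in\mathcal D}\{J_\varepsilon(y)+\lambda\|x-y\|\}.
$$

The quantity in braces is the *score* of $y$. Its minimization defines an additively weighted Voronoi diagram (Aurenhammer, 1991). All our results hold for every tie-breaking rule. We use the following terms.

- $\mathcal D$ is *safe* if $\pi_{\mathcal D}$ is recursively feasible, that is, $f(x,\pi_{\mathcal D}(x))\in\mathbb X$ for all $x\in\mathbb X$.
- $\mathcal D$ is *closed* if $F_\varepsilon(\mathcal D)\subseteq\mathcal D$. CPM's performance theorems assume this.
- Given $\eta>0$, $\mathcal D$ is *$\beta$-optimal* if the closed-loop cost satisfies $J^\pi-J_0\le\beta(J_0+\eta)$ on $\mathbb X$.
- The *number of solves* of $\mathcal D$ is the least number of optimal trajectories whose union contains it.

Let $d(x)=\operatorname{dist}(x,\mathcal D)$, and let $\Delta(x)$ be the minimal score at $x$ minus $J_\varepsilon(x)$. Put

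$$
\kappa=\frac{\lambda+L_J}{\lambda-L_J}.
$$

**Lemma 1 (Distance to the selected state).** For $x\in\mathbb X$,

$$
(\lambda-L_J)\|x-\iota(x)\|\le\Delta(x)\le(\lambda+L_J)d(x).\tag{2}
$$

Hence $\|x-\iota(x)\|\le\kappa d(x)$, and every $\varepsilon/(\kappa L_f)$-cover of $\mathbb X$ is safe.

*Proof.* Apply the Lipschitz bound on $J_\varepsilon$ to the selected state and to a nearest state. For such a cover, the successor of $x$ is within $\varepsilon$ of $F_\varepsilon(\iota(x))\in\mathbb X_{-\varepsilon}$. ∎

CPM's Proposition 3 states the radius without the factor $\kappa$. Remark 1 shows that a correction is needed. Unless stated otherwise, constants below may depend on the problem, the norm and $\lambda$, but not on $\varepsilon$ or $\mathcal D$.

## 3. Lower bounds for the nonparametric policy

### 3.1. One stored state forces a cover

We work near a state from which the optimal input steers onto a constraint.

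**Definition 2 (Binding state).** A point $\bar x\in\operatorname{int}\mathbb X$, with $\bar u=\pi_0^\star(\bar x)$, is *binding* if there are a neighborhood $V\subset\mathbb X$ of $\bar x$, a $C^1$ function $h$ with $h\le0$ on $\mathbb X$, and a constant $C_0>0$ such that:

1. $h(F_\varepsilon(x))\ge-C_0\varepsilon$ for all $x\in V$ and all small $\varepsilon\ge0$.
2. $f$ is $C^1$ near $(\bar x,\bar u)$, and $J_\varepsilon$ is differentiable on $V$.
3. $\pi_\varepsilon^\star(x)$ and $\nabla J_\varepsilon(x)$ are continuous in $(x,\varepsilon)$ at $(\bar x,0)$.

We then write $a=\nabla_x(h\circ f)(\bar x,\bar u)$ and $g=\nabla J_0(\bar x)$.

To first order, the input stored at $y$ is admissible at $x$ only if $\langle a,x-y\rangle\le C_0\varepsilon$. Safety therefore asks for a stored state at least as far along $a$ as the query. The score favors cheap states, which may lie on the opposite side. To quantify this conflict, let $\partial_w\|v\|$ be the right derivative of $t\mapsto\|v+tw\|$ at zero, and define

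$$
\sigma(w)=\max\{\partial_w\|v\|:\ \|v\|=1,\ \langle a,v\rangle\le0\}.
$$

**Theorem 1 (Forced coverage).** Let $\bar x$ be binding, and suppose a unit vector $w$ satisfies

$$
\langle g,w\rangle>\lambda\,\sigma(w).\tag{3}
$$

There are $r_0,C>0$ and a ball $\mathbb B^\star\subset V$ of radius $r_0$ such that, for all small $\varepsilon$, every safe dataset that meets $\mathbb B(\bar x,r_0)$ is a $C\varepsilon$-cover of $\mathbb B^\star$. In particular, it has $\Omega(\varepsilon^{-n})$ states.

The proof is a comparison argument (Appendix A.2). Wherever $\Delta$ exceeds a multiple of $\varepsilon$, safety makes it decrease at a fixed rate along $w$. One stored state bounds $\Delta$ on a ball. After a fixed displacement, $\Delta$ has fallen to $O(\varepsilon)$ on the whole translated ball.

Condition (3) holds **for every $\lambda>L_J$** in two cases.

- *Euclidean norm, with $\langle a,g\rangle>0$.* Take $w=a/\|a\|$. Then $\partial_w\|v\|=\langle w,v\rangle/\|v\|$, so $\sigma(w)\le0$.
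- *The $\ell_\infty$ norm, with $|a_j|>\sum_{i\ne j}|a_i|$ and $a_jg_j>0$ for some $j$.* Take $w=\operatorname{sign}(a_j)e_j$. If $v\ne0$ and $\langle a,v\rangle\le0$, then $\langle w,v\rangle<\|v\|_\infty$, so again $\sigma(w)\le0$. CPM's verification algorithm uses this norm.

A weaker bound holds in every norm.

**Proposition 1 (Arbitrary norms).** If $\bar x$ is binding and $a\ne0$, then every safe dataset that meets a sufficiently small fixed ball around $\bar x$ has $\Omega(1/\varepsilon)$ states in $V$.

### 3.2. Solves, sampling and pruning

These bounds count solves whenever each optimal trajectory visits $V$ at most once. For $\gamma=1$ and continuous $c$ with $c(\bar x,\bar u)>0$, this holds after shrinking $V$. Indeed, $J_\varepsilon$ never increases along the trajectory, and one step from $V$ lowers it by more than its oscillation on $V$.

**Corollary 1 (Sampling with pruning).** In Theorem 1, suppose each optimal trajectory visits $V$ at most once. Draw $N$ initial states independently from any one distribution and collect their trajectories. There is $c_1>0$ such that, if $N\le c_1\varepsilon^{-n}\log(1/\varepsilon)$, then with probability $1-O(\varepsilon^{n/2})$ no dataset drawn from the collected states is safe and meets $\mathbb B(\bar x,r_0)$.

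This matches the dependence on $\varepsilon$ in CPM's Proposition 4, including its logarithm. Proposition 1 and Corollary 1 are proved in Appendix A.3.

## 4. Smaller datasets in an aligned norm

A norm with a kink along $\langle a,v\rangle=0$ can violate (3). We now exploit this.

In this section the norm is $\ell_1$, $f(x,u)=Ax+Bu$, and $\mathbb X=\{x:\langle h_l,x\rangle\le1\text{ for all }l\}$ is a polytope. We take $\mathbb X^+=\mathbb X+\mathbb B(0,\rho_1)$ for some fixed $\rho_1>0$.

We require *aligned coordinates*: each nonzero $A^\top h_l$ is a multiple of a coordinate vector $e_{j(l)}$. For box constraints and invertible $A$, taking $Ax$ as the state achieves this. In the original coordinates, the norm is then $\|Ax\|_1$.

Define the *margin* of $y$ in coordinate $j$ by

$$
\mu_j(y)=\min_{l:\,j(l)=j}\frac{1-\langle h_l,F_\varepsilon(y)\rangle}{\|A^\top h_l\|_\infty},
$$

with $\min\emptyset=\infty$. The input stored at $y$ is admissible at $x$ if $|x_j-y_j|\le\mu_j(y)$ for all $j$. Tightening gives

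$$
\mu_j(y)\ge\tau:=\varepsilon/\max\{1,L_f\}.
$$

**Assumption 2 (Few, transient constraints).** There are $\mu_0>0$ and $1\le k\le n$ such that the following hold on $\mathbb X^+$, with bounds uniform in small $\varepsilon$.

1. $F_\varepsilon$ is Lipschitz.
2. At every state, at most $k$ margins are $\le2\mu_0$.
3. A bounded Lipschitz function $W\ge0$ satisfies $W(F_\varepsilon(y))\le\max\{W(y)-1,0\}$. Moreover, $W(y)>0$ whenever some margin of $y$ is $\le\mu_0$.

Undiscounted LQR with positive definite weights, and with a polytope $\mathbb U$ having the origin in its interior, is the model case. Its solution is continuous and piecewise affine in $(x,\varepsilon)$ (Bemporad et al., 2002). For $W$ one can take a multiple of $(J_\varepsilon-j_0)_+$ with $j_0>0$ small. By compactness, $k$ can be any positive bound on the number of constraints active at $F_0(y)$. Thus $k=m$ works if the vectors $B^\top h_l$ of simultaneously active constraints are linearly independent and $m\le n$.

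### 4.1. A local substitute for coverage

The kink acts like an exact penalty (Han and Mangasarian, 1979). Two neighbors confine the queries served by a stored state to a thin slab.

**Lemma 2 (Two neighbors).** Suppose $\mathcal D$ has a state at distance less than $\tau/\kappa$ from each of $y+\tau e_j$ and $y-\tau e_j$. Then $\iota(x)=y$ implies $|x_j-y_j|<\tau$.

*Proof.* Suppose $\pm(x_j-y_j)\ge\tau$. Take $y'\in\mathcal D$ at distance $\delta<\tau/\kappa$ from $y\pm\tau e_j$. Then $\|x-y'\|\le\|x-y\|-\tau+\delta$ and $J_\varepsilon(y')\le J_\varepsilon(y)+L_J(\tau+\delta)$. The score of $y'$ minus that of $y$ is at most $(\lambda+L_J)\delta-(\lambda-L_J)\tau<0$. ∎

Such neighbors are needed only on the sets

$$
\mathbb A_j=\{y\in\mathbb X+\mathbb B(0,\rho_1/2):\ \mu_j(y)\le\mu_0\}.
$$

However, each neighbor brings a trajectory, whose states need neighbors too. Done naively, every round multiplies the data by $\varepsilon^{-k}$. We avoid this with a grid that coarsens away from the prescribed states, in the spirit of Whitney (1934).

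Let $\mathcal N(E,r)$ denote the covering number, and put $\Lambda(r)=1+\log(1/r)$.

**Lemma 3 (Graded grid).** Under Assumption 2 there are $\rho_0,C>0$ with the following property. For $0<\varepsilon\le\rho\le\rho_0$, each $E\subseteq\mathbb X^+$ can be assigned a set $S(E)\subseteq\mathbb X^+$ such that:

1. $S(E)$ contains $E$ and is a $\rho/4$-cover of $\mathbb X$. It agrees with $S(\emptyset)$ at distance at least $\rho$ from $E$.
2. If $y\in S(E)\cap\mathbb A_j$, then $S(E)$ has a point within $\tau/(3\kappa)$ of each of $y\pm\tau e_j$.
3. Let $M\ge\rho^{k-n}$ and $q\ge0$. If $\mathcal N(E,r)\le Mr^{-k}\Lambda(r)^q$ for all $r\le1$, then $\mathcal N(S(E),r)\le CMr^{-k}\Lambda(r)^{q+1}$ for all $r\le1$.

Each round thus costs only a logarithm. Appendix A.4 constructs $S(E)$.

### 4.2. Data collection and guarantees

> **Algorithm 1: Completing a dataset**
>
> **Input:** a finite set $Y\subset\mathbb X$ of prescribed states, and a radius $\rho\in[\varepsilon,\rho_0]$.
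>
> 1. Set $S_0=S(\emptyset)\cup S(Y)$.
> 2. For $q=1,2,\dots$, set $E_q=\{x\in F_\varepsilon(S_{q-1}):W(x)>0\}$ and $S_q=\{y\in S(E_q):\operatorname{dist}(y,E_q)<\rho\}$. Stop when $E_q$ is empty.
> 3. Let $\mathcal D_0$ be the union of $Y$ and a maximal $\tau/(2\kappa)$-separated subset of $\bigcup_qS_q$.
>
> **Output:** the solutions of (1) from all states in $\mathcal D_0$.

**Theorem 2 (Feasibility with exponent $k$).** In the setting of this section, let Assumption 2 hold and let $\rho_0$ be small enough. There are constants $C,Q$ such that

$$
|\mathcal D_0|\le C\,\big(|Y|+\rho^{-(n-k)}\big)\,\varepsilon^{-k}\Lambda(\varepsilon)^Q .
$$

Every dataset that contains $\mathcal D_0$ and consists of states on the output trajectories is a safe $\rho$-cover of $\mathbb X$.

For fixed $\rho$, each prescribed trajectory costs $\varepsilon^{-k}\operatorname{polylog}(1/\varepsilon)$ solves. When $k=1$ and there is a binding state with $a\neq0$, Proposition 1 shows that no norm has a smaller exponent. (By Assumption 2.3, a trajectory passes near that state only boundedly often.)

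**Corollary 2 (Performance).** Suppose also that $\gamma<1$ and $J_\varepsilon-J_0\le L\varepsilon$, and that $c(\cdot,u)$ and $J_\varepsilon$ have uniformly bounded, uniformly Lipschitz gradients. Then these datasets satisfy $J^\pi-J_0\le C(\varepsilon+\rho^2)$. For fixed $\eta$ and small $\beta$, a safe $\beta$-optimal dataset therefore needs at most $\beta^{-(n+k)/2}\operatorname{polylog}(1/\beta)$ solves.

Both proofs are in Appendix A.5. The exponent $(n+1)/2$ also arises in piecewise constant approximation on freely chosen convex partitions (Davydov et al., 2019). Here the policy dictates the partition, and the dynamics dictate every stored state after the first on each trajectory.

## 5. Examples

Both examples have one input, $n\ge2$ and $\mathbb X^+=\mathbb X$. Write $x=(s,z)$ with $s=x_1$.

**A linear-quadratic problem.** Let $\mathbb X=[-3,3]\times[-1,1]^{n-1}$, $\mathbb U=[-1,1]$, $c=u^2$, $\gamma=1$, and

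$$
f(x,u)=\big(0,\ \tfrac12x_1+u,\ \tfrac12x_2,\ \dots,\ \tfrac12x_{n-1}\big).\tag{4}
$$

For $\varepsilon\le1/20$ only the first input can be nonzero, and

$$
\pi^\star_\varepsilon(x)=-\operatorname{sign}(s)\,(|s|/2-1+\varepsilon)_+,\qquad J_\varepsilon(x)=\pi^\star_\varepsilon(x)^2 .
$$

Optimal trajectories reach the origin in $n$ steps. In each $\ell_p$ norm we may take $L_f=1/2$ and $L_J=2/3$. CPM's condition $\lambda\ge L_J(1+\gamma L_f)/(1-\gamma L_f)$ then reads $\lambda\ge2$.

**Theorem 3 (One problem, three norms).** For (4), fix $\lambda\ge2$ and let $\varepsilon,\eta\in(0,1/20]$.

1. In $\ell_\infty$, and in $\ell_2$ if also $\lambda\ge\sqrt n$, the two trajectories from $\pm3e_1$ form a safe dataset.
2. In $\ell_2$ and $\ell_\infty$, every safe dataset with a state satisfying $2.4\le s\le2.9$ takes $\Omega(\varepsilon^{-n})$ solves. In $\ell_\infty$ it is a $\kappa\varepsilon/L_f$-cover of a box with side lengths bounded below independently of $\varepsilon$.
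3. In $\ell_2$ and $\ell_\infty$, every closed, safe, $\beta$-optimal dataset with $\beta\le1$ takes $\Omega(\beta^{-n})$ solves.
4. In $\ell_1$, $O(1/\varepsilon)$ solves give a closed safe dataset that contains $\pm3e_1$ and $2.5e_1$ and satisfies $J^\pi-J_0\le2\varepsilon$.

The proof is in Appendix A.6. For small $\varepsilon$, adding the trajectory from $2.5e_1$ to the dataset of item 1 destroys feasibility, and no small addition restores it. In $\ell_\infty$, the radius necessary on the box and the sufficient radius of Lemma 1 differ only by $\kappa^2$, which tends to one as $\lambda$ grows.

**Remark 1 (The factor $\kappa$).** An $\varepsilon/L_f$-cover need not be safe. In (4), use $\ell_\infty$, $\varepsilon=1/20$ and the grid $4\varepsilon\mathbb Z^n\cap\mathbb X$. Query $(2.5+\delta)e_1$ with small $\delta>0$. Only stored states with $s\ge2.6$ have admissible inputs. Their scores are at least $J_\varepsilon(2.6e_1)+\lambda(0.1-\delta)$, which exceeds the score of $2.4e_1$.

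**Remark 2 (Delayed tightening).** A footnote of CPM suggests tightening only from a later step. For (4) this gives the same solutions as $\varepsilon=0$. The proofs of items 2 and 3 then show that no finite dataset is both safe and $1$-optimal in $\ell_2$ or $\ell_\infty$.

**A problem where tuning does not help.** The constants above depend on $\lambda$, so one might let $\lambda$ grow as $\varepsilon$ shrinks. One might also minimize the score over only the $K$ nearest stored states, as CPM do in their experiments. We call this the *shortlist policy*. The case $K=1$ is the plain nearest-neighbor rule.

Let $\mathbb X=[-1,1]^n$, $\mathbb U=[-2,2]$, $c=1+s$ and $\gamma=1/2$. Let $\operatorname{sat}$ clip each coordinate to $[-\frac12,\frac12]$, and set

$$
f(x,u)=\big(u-\tfrac14(s+z_1),\ Z\operatorname{sat}z\big),\qquad Zz=(z_2,\dots,z_{n-1},-z_1).\tag{5}
$$

For $0<\varepsilon\le1/4$ we have $F_\varepsilon(x)=(-1+\varepsilon,Z\operatorname{sat}z)$ and $J_\varepsilon=1+s+\varepsilon$. In the Euclidean norm, $L_J=1$ and $\gamma L_f<1$. Optimal trajectories are periodic after one step, and the constant input $u=0$ is recursively feasible.

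**Theorem 4 (A bound uniform in $\lambda$).** For (5) with the Euclidean norm, there is $c_n>0$, depending only on $n$, such that for all $\lambda\ge2$:

1. Every closed dataset that is safe for $\pi_{\mathcal D}$ takes at least $c_n\varepsilon^{-(n-1)}$ solves.
2. Every closed dataset that is safe for the shortlist policy takes at least $c_n(K\varepsilon)^{-(n-1)}$ solves.

Safety forces stored states along one direction, and the dynamics rotate that direction through all the $z$-axes. See Appendix A.7.

## 6. Conclusions & Future work

For the CPM policy, inserting a trajectory is easy, but staying feasible afterwards can take as many solves, in order of magnitude, as covering the state space. For the linear problems of Section 4, a change of norm replaces the state dimension in that exponent by the number of nearly active constraints.

Our lower bounds concern the policies defined above. They do not apply to controllers that test stored inputs against the model online. The constants in Theorem 2 may grow exponentially with $n$. We do not know whether its exponent is optimal for $k\ge2$, or whether a suitable norm exists for every polytope.

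## References

- F. Aurenhammer. Voronoi diagrams: a survey of a fundamental geometric data structure. *ACM Computing Surveys* 23(3), 1991.
- A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* 38(1), 2002.
- M. Canale, L. Fagiano, M. Milanese. Set membership approximation theory for fast implementation of model predictive control laws. *Automatica* 45(1), 2009.
- A. Castellano, S. Pan, E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588, 2025.
- A. Castellano, S. Rezaei, J. Markowitz, E. Mallada. Nonparametric policy improvement in continuous action spaces via expert demonstrations. *Reinforcement Learning Conference*, 2025.
- O. Davydov, O. Kozynenko, D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005, 2019.
- S.-P. Han, O. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming* 17, 1979.
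- M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Systems Letters* 2(3), 2018.
- D. Mayne, J. Rawlings, C. Rao, P. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36(6), 2000.
- S. Pan, A. Castellano, E. Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: performance guarantees and sample complexity. arXiv:2609.22828, 2026.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the AMS* 36, 1934.
- G. Wu, J. Drgoňa. Topological feasibility guarantees for differentiable predictive control. arXiv:2608.10332, 2026.

## Appendix A. Proofs

### A.1. Two auxiliary facts

**Lemma 4 (Descent).** Let the segment from $x_0$ to $x_0+Tw$ lie in $\mathbb X$, with $J_\varepsilon$ differentiable along it. Let $b>0$ and $r\ge0$. Suppose that at each point $x$ of the segment, $v=x-\iota(x)$ satisfies

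$$
\|v\|>r\ \Longrightarrow\ \lambda\,\partial_w\|v\|-\langle\nabla J_\varepsilon(x),w\rangle\le-b .
$$

If $\Delta(x_0)\le bT$, then $d(x_0+Tw)\le\kappa r$.

*Proof.* The function $\varphi(t)=\Delta(x_0+tw)$ is Lipschitz. Where $\varphi>(\lambda+L_J)r$, (2) gives $\|v\|\ge d(x)>r$. Keeping $\iota(x)$ as a competitor shows that the upper right derivative of $\varphi$ is at most $-b$ there.

Suppose $\varphi(T)>(\lambda+L_J)r$. Going backward from $T$, the function only increases, so it stays above this level on $[0,T]$. Then $\varphi(T)\le\varphi(0)-bT\le0$, a contradiction. The conclusion follows from (2). ∎

Next, let $\bar x$ be binding and $\nu>0$. For small $R$ and $\varepsilon$, the gradient of $h(f(\cdot,\pi_\varepsilon^\star(y)))$ is within $\nu$ of $a$, in the dual norm, throughout $\mathbb B(\bar x,R)\subset V$ and for every $y$ in that ball. If $\mathcal D$ is safe, the mean value theorem and Definition 2.1 give

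$$
\langle a,x-\iota(x)\rangle\le C_0\varepsilon+\nu\|x-\iota(x)\|\qquad\text{whenever }x,\iota(x)\in\mathbb B(\bar x,R).\tag{6}
$$

### A.2. Theorem 1

Put $3b=\langle g,w\rangle-\lambda\sigma(w)>0$. The map $v\mapsto\partial_w\|v\|$ is invariant under positive scaling. It is upper semicontinuous, being an infimum of continuous difference quotients. By compactness of the unit sphere, there is $\nu>0$ such that

$$
v\ne0,\quad\langle a,v\rangle\le2\nu\|v\|\ \Longrightarrow\ \lambda\,\partial_w\|v\|\le\lambda\sigma(w)+b.\tag{7}
$$

Choose $R$ so that, for all small $\varepsilon$, (6) holds and $\langle\nabla J_\varepsilon,w\rangle\ge\langle g,w\rangle-b$ on $\mathbb B(\bar x,R)$. Set

$$
T=\frac{R}{2+3\kappa},\qquad r_0=\min\Big\{T,\frac{bT}{2(\lambda+L_J)}\Big\},\qquad\mathbb B^\star=\mathbb B(\bar x+Tw,r_0).
$$

Let $\mathcal D$ be safe and meet $\mathbb B(\bar x,r_0)$. For $x\in\mathbb B(\bar x,2T)$ we have $d(x)\le3T$, so $\iota(x)\in\mathbb B(\bar x,R)$ by Lemma 1. If $v=x-\iota(x)$ has norm greater than $r=C_0\varepsilon/\nu$, then (6) gives $\langle a,v\rangle\le2\nu\|v\|$. By (7),

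$$
\lambda\,\partial_w\|v\|-\langle\nabla J_\varepsilon(x),w\rangle\le-b .
$$

For each $x_0\in\mathbb B(\bar x,r_0)$, the segment to $x_0+Tw$ lies in $\mathbb B(\bar x,2T)$. Also $\Delta(x_0)\le2(\lambda+L_J)r_0\le bT$. Lemma 4 gives $d\le\kappa C_0\varepsilon/\nu$ on $\mathbb B^\star$. Comparing volumes gives the count. ∎

### A.3. Proposition 1 and Corollary 1

*Proposition 1.* Choose a unit vector $w$ with $\alpha=\langle a,w\rangle>0$. Use (6) with $\nu=\alpha/(3\kappa)$, and put $t=3C_0\varepsilon/\alpha$. Given $y\in\mathcal D$, let $y'=\iota(y+tw)$. Then $\|y+tw-y'\|\le\kappa t$. As long as these points lie in $\mathbb B(\bar x,R)$,

$$
\langle a,y'-y\rangle\ge\alpha t-C_0\varepsilon-\nu\kappa t=\alpha t/3 .
$$

Iterating from a state in $\mathbb B(\bar x,R/2)$ produces at least $\lfloor R/(2(1+\kappa)t)\rfloor$ distinct states in $V$. ∎

*Corollary 1.* Pack $M=\Theta(\varepsilon^{-n})$ disjoint balls of radius $C\varepsilon$ into $\mathbb B^\star$. A safe dataset meeting $\mathbb B(\bar x,r_0)$ must meet all of them. One trajectory meets at most one, so their hitting probabilities $p_i$ sum to at most one. At least $M/2$ of these are at most $2/M$.

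Let $H$ count the balls missed by all $N$ trajectories. For $M\ge4$ and $N\le\frac18M\log M$,

$$
\mathbb EH\ge\tfrac M2e^{-4N/M}\ge\tfrac12\sqrt M .
$$

Since $(1-p_i-p_j)^N\le(1-p_i)^N(1-p_j)^N$, we have $\operatorname{Var}H\le\mathbb EH$. Chebyshev's inequality gives $\mathbb P(H=0)\le2/\sqrt M$. ∎

### A.4. Lemma 3

**Construction.** Put $\theta=1/(4n\kappa)$. For $t\in\mathbb R$ define

$$
\psi(t,0)=t,\qquad\psi(t,2^i/\theta)=2^i\lfloor2^{-i}t\rfloor\quad(i\in\mathbb Z),
$$

and interpolate linearly in the second argument. Consecutive values differ by $0$ or $2^i$ over an interval of length $2^i/\theta$. Hence $\psi(t,\cdot)$ is $\theta$-Lipschitz on $[0,\infty)$. Its restriction to $[2^i/\theta,\infty)$ depends only on $\lfloor2^{-i}t\rfloor$.

With $\operatorname{dist}(\cdot,\emptyset)=\infty$, define the $1$-Lipschitz functions

$$
\ell(y)=\min\{\rho,\operatorname{dist}(y,E)\},\qquad\ell_j(y)=\min\{\ell(y),\operatorname{dist}(y,\mathbb A_j)\}.
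$$

For $t\in\mathbb R^n$, the map $\Psi_t(y)=(\psi(t_j,\ell_j(y)))_{j}$ is a contraction with factor $n\theta\le1/4$. Let $P(t)$ be its fixed point, and set $S(E)=P(\mathbb R^n)\cap\mathbb X^+$. Take $\rho_0\le\min\{1,\rho_1/4\}$.

**Item 1.** We have $P(y)=y$ for $y\in E$, and $\|P(t)-t\|\le n\theta\rho\le\rho/4$ for every $t$. Whether a point $y\in\mathbb X^+$ belongs to $S(E)$ depends on $E$ only through $\ell(y)$. This equals $\rho$ when $\operatorname{dist}(y,E)\ge\rho$.

**Item 2.** Let $y=P(t)\in\mathbb A_j$, $t'=t\pm\tau e_j$ and $y'=P(t')$. Since $\ell_j(y)=0$, we have $\Psi_{t'}(y)=y\pm\tau e_j$. The error $\delta=\|y'-(y\pm\tau e_j)\|$ therefore satisfies

$$
\delta\le n\theta\|y'-y\|\le n\theta(\delta+\tau).
$$

So $\delta\le\tau/(3\kappa)$. Also $y'\in\mathbb X^+$, because $\|y'-y\|\le2\tau\le\rho_1/2$.

**Item 3.** For $r\ge\rho$, use $\mathcal N(\mathbb X^+,r)\le Cr^{-n}\le CMr^{-k}$. Now let $r<\rho$. The points with $\ell<r$ are covered by $C\mathcal N(E,r)$ balls of radius $r$. Split the rest of $S(E)$ into $O(\Lambda(r))$ layers $R\le\ell<2R$, where $R\in\{r,2r,4r,\dots\}$ and $R\le\rho$.

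Each layer is covered by $CMR^{-k}\Lambda(r)^q$ balls of radius $R$. If $2R\le\rho$, this holds because the layer lies within $2R$ of $E$. Otherwise, cover all of $\mathbb X^+$. It remains to cover the part of a layer inside one such ball by $C(R/r)^k$ balls of radius $r$.

Let $I$ be the set of $j$ for which $\mathbb A_j$ comes within $\rho$ of this ball. These sets have points within $4\rho$ of one another, and the finite margins are uniformly Lipschitz. For small $\rho_0$, all margins indexed by $I$ are thus at most $2\mu_0$ at a single point. Hence $|I|\le k$.

For $j\notin I$ and $y=P(t)$ in this part of the layer, $\ell_j(y)=\ell(y)\in[R,2R)$. So $|t_j-y_j|\le2\theta R$, and $t_j$ lies in a fixed interval of length $3R$. Choose $i$ with $\theta R/2<2^i\le\theta R$. Group the points by the integers $\lfloor2^{-i}t_j\rfloor$, $j\notin I$. There are at most $(6/\theta+2)^n$ groups.

Within a group, the functions $\psi(t_j,\cdot)$ coincide on $[R,\infty)$ for each $j\notin I$. Two of its points therefore satisfy

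$$
\|y-y'\|\le\sum_{j\in I}|y_j-y_j'|+\tfrac14\|y-y'\| .
$$

The group is thus a Lipschitz graph over at most $k$ coordinates, and $C(R/r)^k$ balls of radius $r$ cover it. ∎

### A.5. Theorem 2 and Corollary 2

**Size.** Take $\rho_0\operatorname{Lip}(W)\le1/2$. If $E_q\neq\emptyset$, Assumption 2.3 gives

$$
0<\sup_{S_q}W\le\sup_{S_{q-1}}W-\tfrac12 .
$$

The number of rounds is therefore bounded by a constant.

Put $M=|Y|+\rho^{k-n}$ and $S=\bigcup_qS_q$. The Lipschitz map $F_\varepsilon$ increases covering numbers by at most a constant factor. Lemma 3.3 and induction give $\mathcal N(S,r)\le CMr^{-k}\Lambda(r)^Q$. This bounds $|\mathcal D_0|$.

**Safety.** By Lemma 3.1, $S$ is the union of $S(\emptyset)$, $S(Y)$ and the sets $S(E_q)$. It therefore has property 2 of that lemma. Also $F_\varepsilon(S)\subseteq S\cup\{W=0\}$, and $\{W=0\}$ is invariant. Every stored state with $W>0$ thus lies in $S$.

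The set $\mathcal D_0$ is a $\tau/(2\kappa)$-cover of $S$, hence a $\rho$-cover of $\mathbb X$. Let $x\in\mathbb X$ and $y=\iota(x)$. For small $\rho_0$,

$$
\|x-y\|\le\kappa\rho\le\min\{\mu_0,\rho_1/2\}.
$$

If $\mu_j(y)>\mu_0$, this gives $|x_j-y_j|\le\mu_j(y)$. Otherwise $y\in\mathbb A_j$ and $W(y)>0$, so $y\in S$. Then $\mathcal D_0$ has a state within $\tau/(3\kappa)+\tau/(2\kappa)<\tau/\kappa$ of each of $y\pm\tau e_j$. Lemma 2 gives

$$
|x_j-y_j|<\tau\le\mu_j(y).\tag{8}
$$

The input stored at $y$ is therefore admissible at $x$. ∎

**Performance.** Keep $x$ and $y$, put $u=\pi_\varepsilon^\star(y)$, and define

$$
G(\xi)=c(\xi,u)+\gamma J_\varepsilon(A\xi+Bu)-J_\varepsilon(\xi).
$$

This is defined near $y$ and on the segment $[y,x]$, and $G(y)=0$.

Suppose $\mu_j(y)>\mu_0$. For small $\varepsilon$, the tightened constraints that involve coordinate $j$ are slack. So $u$ remains feasible for (1) under small moves of $y$ along $\pm e_j$. Bellman's equation gives $G\ge0$ along these moves, whence $\partial_jG(y)=0$.

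For the remaining $j$, use (8). Taylor's formula yields $G(x)\le C(\varepsilon+\rho^2)$. Summing along the closed loop with weights $\gamma^t$ gives $J^\pi-J_\varepsilon\le C(\varepsilon+\rho^2)/(1-\gamma)$. Add $L\varepsilon$. For the count, take $Y=\emptyset$, $\rho=\sqrt\varepsilon$, and $\varepsilon$ a small multiple of $\beta\eta$. ∎

### A.6. Theorem 3

An input is admissible exactly when $|s/2+u|\le1$. Note that $J_\varepsilon<0.31$ and $\kappa\le2$.

**Item 1.** Apart from $\pm3e_1$, the stored states have the form $te_j$ with $j\ge2$ and $|t|\le1$. They include the origin and have zero input and cost.

By symmetry let $s\ge0$. The origin has a smaller score than $-3e_1$. The input stored at $3e_1$ is admissible for all $s\in[0,3]$, and zero is admissible for $s\le2$. So it suffices to show that $3e_1$ is selected when $s>2$.

In $\ell_\infty$, $\|x-te_j\|-\|x-3e_1\|>1$. In $\ell_2$, the squared distances differ by at least $s^2-(3-s)^2-1>2$, and both distances are at most $\sqrt{n+11}$. The distances thus differ by more than $1/\sqrt{n+11}$. In both cases, $\lambda$ times the difference exceeds $0.31$.

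**Item 2.** Let $s\ge2.4$ and $v=x-\iota(x)$. An admissible input is negative, so the formula for $\pi_\varepsilon^\star$ turns safety into

$$
v_1\le2\varepsilon.\tag{9}
$$

Take $r=2\varepsilon$ in $\ell_\infty$ and $r=20\lambda\varepsilon$ in $\ell_2$. If $\|v\|>r$, then (9) gives $\lambda\,\partial_{e_1}\|v\|\le1/10$. Since $\partial_sJ_\varepsilon\ge1/5$, Lemma 4 applies with $w=e_1$ and $b=1/10$.

Let $(s^0,z^0)$ be the given stored state. Then $\Delta(s^0,z)\le\lambda\|z-z^0\|$. Therefore $d\le\kappa r$ on

$$
\{(s,z)\in\mathbb X:\ s\ge2.95,\ \|z-z^0\|\le1/(200\lambda)\}.
$$

The volume of this set is bounded below, so covering it takes $\Omega(\varepsilon^{-n})$ stored states. For small $\varepsilon$ they all have $s>0$, and each trajectory has at most one such state.

**Item 3.** Query $x=2.5e_1$, where $J_0=1/16$, and let $y=\iota(x)$. By (9), $y_1\ge2.4$. If $y_1>2.9$, the first stage alone costs more than $0.45^2=0.2025$. But $\beta$-optimality gives $J^\pi(x)\le2/16+1/20=0.175$. Hence $y_1\le2.9$, and item 2 applies.

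By Lemma 1, every stored state selects itself. As $\mathcal D$ is closed, $J^\pi(y)=J_\varepsilon(y)\ge J_0(y)+0.4\varepsilon$. Since $J_0(y)+\eta<0.4$, we get $\varepsilon\le\beta$.

**Item 4.** Solve from $te_1$, with $t$ in a grid of $[-3,3]$ that has gaps at most $\varepsilon$ and contains $0$, $2.5$ and $\pm3$.

If a state $te_1$ is selected, then $t$ minimizes $J_\varepsilon(te_1)+\lambda|s-t|$ over the grid. So $|s-t|\le\kappa\varepsilon/2\le\varepsilon$. Any other stored state has zero input and score at least $\lambda(|s|+\|z\|_1-1)$. The best grid state scores at most $0.31+\lambda(\varepsilon+\|z\|_1)$. Another state can thus be selected only when $|s|<1.5$, where $\pi^\star_\varepsilon=0$.

In all cases $|\pi_{\mathcal D}-\pi_\varepsilon^\star|\le\varepsilon/2$, which proves safety. After one step $s=0$, and all later inputs vanish. Hence $J^\pi\le(|\pi_0^\star|+3\varepsilon/2)^2\le J_0+2\varepsilon$. ∎

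### A.7. Theorem 4

Put $p=n-1$, $s_0=-1+\varepsilon$ and $w=(e_1+e_2)/\sqrt2$. Under either policy, the constraint $s\ge-1$ at the next step forces the state $y$ selected at $x$ to satisfy

$$
\langle w,x-y\rangle\le2\sqrt2\,\varepsilon\le3\varepsilon.\tag{10}
$$

Let $\Pi=\{\operatorname{sat}z:(s,z)\in\mathcal D\}$. Since $\mathcal D$ is closed and $Z^{2p}=I$, we have $Z\Pi=\Pi$ and $\{s_0\}\times\Pi\subseteq\mathcal D$. Each trajectory contributes at most $2p$ points to $\Pi$.

Take $(\theta,\delta)=(1/\lambda,3\varepsilon)$ for item 1 and $(\theta,\delta)=(0,16K\varepsilon)$ for item 2. It suffices to show that $\Pi$ is an $O(\delta)$-cover of $[-\frac12,\frac12]^p$, with a constant depending only on $n$.

Set $M=\lceil30\sqrt p\rceil$ and $T=M^3\delta$. We may assume $T\le1/8$, since otherwise the theorem is trivial for small $c_n$. Define

$$
\phi(x)=\min_{y\in\mathcal D}\{\|x-y\|+\theta(y_1-x_1)\},\qquad\text{so that}\quad\tfrac12d\le\phi\le\tfrac32d .
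$$

Fix $\zeta\in\Pi$ and consider the points $x=(s_0,\zeta)+tw\in\mathbb X$, $0\le t\le T$.

**1. The selected state attains $\phi(x)$ to within $\delta$.** This is immediate for $\pi_{\mathcal D}$. For the shortlist policy, let $y^0$ be a stored state nearest to $x$. It is within $2T$ of $(s_0,\zeta)$, so its first two coordinates are at most $3/4$.

For $i<K-1$, let $y^{i+1}$ be the state selected at $y^i+4\varepsilon w$. The shortlist contains a nearest state, so the distance bound of Lemma 1 holds with $\kappa\le3$. Thus $\|y^{i+1}-y^i\|\le16\varepsilon$, and all these queries lie in $\mathbb X$ because $\delta\le1/4$. By (10), $\langle w,y^{i+1}-y^i\rangle\ge\varepsilon$.

We have found $K$ distinct stored states within $d(x)+\delta$ of $x$. Every shortlisted state is therefore that close, and here $\phi=d$.

**2. The data follow the direction $w$.** Let $y$ be selected at $x$. By (10),

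$$
\|x+M\delta w-y\|^2\le\|x-y\|^2+2M^2\delta^2 .
$$

Also $\|x-y\|\ge\frac23\phi(x)$, and the term $\theta(y_1-x_1)$ does not increase along $w$. If $\phi(x)\ge M^2\delta$, Step 1 gives

$$
\phi(x+M\delta w)\le\phi(x)+\delta+\frac{3M^2\delta^2}{2\phi(x)}\le\phi(x)+3\delta .
$$

Otherwise $\phi(x+M\delta w)\le\phi(x)+M\delta\le2M^2\delta$. Starting from $\phi(s_0,\zeta)=0$, after $M^2$ steps we have $\phi\le5M^2\delta$. Some stored state is thus within $10T/M$ of $(s_0,\zeta)+Tw$.

**3. The set $\Pi$ has no large holes.** Put $b=T/\sqrt2$, so that $10T/M\le b/(2\sqrt p)$. The map $\operatorname{sat}$ is the Euclidean projection onto $[-\frac12,\frac12]^p$. By Step 2, every $z$ in this cube and every $\zeta\in\Pi$ satisfy

$$
\operatorname{dist}(z,\Pi)\le\|z-\zeta-be\|+\frac{b}{2\sqrt p},\tag{11}
$$

where $e$ is the first coordinate vector of $\mathbb R^p$. The isometry $Z$ preserves $\Pi$ and the cube, and the orbit of $e$ consists of all signed coordinate vectors. So (11) holds for each of them.

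Let $\zeta$ be nearest to $z$, at distance $R>0$. Choose $e$ with $\langle e,z-\zeta\rangle\ge R/\sqrt p$. Then (11) gives

$$
R\le R-\frac b{\sqrt p}+\frac{b^2}{2R}+\frac b{2\sqrt p}.
$$

Hence $R\le b\sqrt p=O(\delta)$. Comparing volumes completes the proof. ∎
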